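\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PLQ}{P_{\mathrm{LQ}}}

\title{\Large\bf At equal transmission rate, the largest $\ell_2$ gain advantage of deterministic event-triggered over $h_\infty$ optimal periodic control is asymptotically the square root of the plant order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time linear plant of order $n$, controllable, observable and disturbed in every state, whose state is sent to a remote controller at times chosen by a scheduler. Antunes and Hespanha showed, under regularity assumptions, that a scheduler which forgets the past at each transmission cannot beat optimal periodic control in both $\ell_2$ gain and average rate. We determine how much of this limitation remains for arbitrary deterministic causal policies. Let $\gamma_h$ be the optimal gain with period $h$. If the average rate is at most $1/h$ for every square-summable disturbance, then the gain is at least $\gamma_h/\min\{\sqrt h,c_n\sqrt n\}$, where $c_n\le 20$ and $c_n\to1$. Conversely, for all $n,h\ge2$ there are plants on which a scheduler that remembers one real number has worst-case rate below $1/h$ and improves on $\gamma_h$ by a factor arbitrarily close to $\sqrt{\min\{n,h\}}$.
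\end{abstract}

\section{Introduction}

Event-triggered control (ETC) lets the measured state decide when a sensor transmits. The natural benchmark for such a scheme is the best periodic controller that uses the network equally often, and the outcome of the comparison depends on how performance is measured.

With stochastic disturbances and an average quadratic cost, ETC wins. For a scalar integrator it divides the variance by three~\cite{astrom}, and policies that outperform periodic control are available for general linear plants~\cite{khashooei}.

The picture is different for the $\ell_2$ gain, where both the gain and the rate must be guaranteed for every disturbance. The policies of~\cite{balaghi}, in discrete time, and of~\cite{mi}, in continuous time, match the optimal periodic gain without exceeding the periodic rate, but some disturbances make them transmit periodically. Uneven periodic schedules do not help either~\cite{schedules}. Antunes and Hespanha~\cite{AH} then showed that no scheduler and controller in a certain class improve both quantities. In that class the scheduler sees only the states since the last transmission, the inter-transmission times are bounded, and the triggering rule satisfies a regularity condition. (Bounds in which bits rather than transmissions are counted appear in~\cite{malik}.)

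Here we ask what lower bound holds with none of these restrictions. Let $\gamma_h$ be the optimal gain with period $h$, and consider any deterministic causal scheduler and controller whose worst-case average rate is at most $1/h$. By what factor can their gain fall below $\gamma_h$? For the plants considered in~\cite{AH} and $n,h\ge2$, we prove that the supremum of this factor over plants of order $n$ is exactly $\sqrt h$ if $h\le n$. If $h>n$, it lies between $\sqrt n$ and $(1+o(1))\sqrt n$, where $o(1)$ refers to $n\to\infty$ and is uniform in $h$. Thus the conclusion of~\cite{AH} fails by an arbitrarily large factor once the scheduler may remember a single number. For a fixed plant order, however, it remains true up to a constant that depends neither on the plant nor on the period.

The bound in terms of $n$ is the hardest part. The absence of a transmission carries information, as timing does in~\cite{timing}, so the controller may use a silent interval to cancel one particular disturbance while the scheduler reports the others. We show that a large advantage requires the open-loop response to rise abruptly just before time $h$. A determinant inequality then shows that, in a plant of order $n$, such a rise must be followed by exponential growth. This growth is too fast for one input sequence to cancel all the amplitudes in a short interval.

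Section~\ref{sec:problem} describes the setting and Section~\ref{sec:main} contains the two theorems. Examples follow in Section~\ref{sec:examples} and open points in Section~\ref{sec:conclusion}. Section~\ref{sec:proofs} proves the lemmas on which the theorems rest.

\section{Problem formulation}\label{sec:problem}

As in~\cite{AH}, the plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad
z_t=\begin{bmatrix}Q^{1/2}x_t\\ R^{1/2}u_t\end{bmatrix},\qquad t=0,1,\dots,
\end{equation}
with $x_t,w_t\in\mathbb R^n$ and $Q\ge0$. Unless stated otherwise, $x_0=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ norm of a sequence, and $e_1,\dots,e_n$ for the standard basis.

\begin{assumption}\label{as:plant}
$R>0$, the pair $(A,B)$ is controllable, and the pair $(A,Q^{1/2})$ is observable.
\end{assumption}

Put $\sigma_t=1$ if there is a transmission at time $t$ and $\sigma_t=0$ if not. By convention $\sigma_0=1$, which conveys nothing because $x_0=0$. Let $s(t)=\max\{k\le t:\sigma_k=1\}$.

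\begin{assumption}\label{as:causal}
The scheduler and the controller are deterministic and causal:
\[
\sigma_t=\mu_{\sigma,t}(x_0,\dots,x_t),\qquad u_t=\mu_{u,t}(x_0,\dots,x_{s(t)})
\]
for arbitrary functions $\mu_{\sigma,t}$ and $\mu_{u,t}$ of finite state sequences.
\end{assumption}

A transmission may therefore carry the whole history of the state. We call such a scheduler and controller a \emph{pair} and denote it by $\pi$. Its gain, its average rate and its worst-case rate are
\[
\gamma_\pi=\inf\{\gamma\ge0:\|z\|\le\gamma\|w\|\ \ \forall w\in\ell_2\},\qquad
r_\pi(w)=\limsup_{t\to\infty}\frac1t\sum_{k<t}\sigma_k,\qquad
r_\pi=\sup_{w\in\ell_2}r_\pi(w).
\]

\subsection{Periodic control}

Let $\gamma_h$ be the infimum of $\gamma_\pi$ over the pairs that transmit exactly at the multiples of $h$. A controller that receives every state can simulate any pair, so $\gamma_\pi\ge\gamma_1$ for all $\pi$.

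We use the following facts from~\cite[Ch.~3]{basar}, in the notation of~\cite[Sec.~II-A]{AH}. Let $\gamma>\gamma_1$ and
\[
F_a(P)=P+P(\gamma^2I-P)^{-1}P,\qquad
F_c(P)=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA .
\]
The iterates $P_{k+1}=F_c(F_a(P_k))$, $P_0=0$, increase to a fixed point $\bar P_\gamma<\gamma^2I$. The number $\xi^\top P_k\xi$ is the value of the $k$-stage game with initial state $\xi$ and payoff $\sum_{t<k}(|z_t|^2-\gamma^2|w_t|^2)$, in which both players know the past and the minimizer $u_t$ moves before the maximizer $w_t$.

Let $\PLQ=F_c(\PLQ)$ be the optimal cost matrix of the infinite-horizon linear quadratic problem with $w=0$. Comparing payoffs gives
\begin{equation}\label{eq:mono}
\PLQ\le\bar P_{\gamma'}\le\bar P_\gamma\qquad(\gamma_1<\gamma<\gamma').
\end{equation}
Finally, for $P\ge0$ and the response $x$ of~\eqref{eq:plant} to $w$ with $x_0=0$ and $u=0$, let
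\[
E_k(P,w)=\sum_{t<k}x_t^\top Qx_t+x_k^\top Px_k .
\]

\subsection{Problem statement}

We want to determine
\[
\Gamma(n,h)=\sup\frac{\gamma_h}{\gamma_\pi},
\]
where the supremum is over all plants of order $n$ that satisfy Assumption~\ref{as:plant} and all pairs with $r_\pi\le1/h$.

\begin{remark}
Every pair admitted in~\cite{AH} satisfies Assumption~\ref{as:causal}. The pairs constructed below have bounded inter-transmission times and a controller of the type admitted there. Their scheduler, however, carries a real number from one transmission to the next, which~\cite[Assumption~3]{AH} excludes. So they do not contradict~\cite[Theorem~1]{AH}.
\end{remark}

\begin{remark}
In~\cite{AH} the periodic controller remembers only the last sample and its age. Our results also hold with that definition of $\gamma_h$, since the only periodic controller that we construct, in Lemma~\ref{lem:basic}(ii), is of this type.
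\end{remark}

\section{Main results}\label{sec:main}

The first theorem is the lower bound. It needs no regularity of the policies, no bound on the inter-transmission times, and no gap between $\gamma_h$ and $\gamma_{h+1}$.

\begin{theorem}\label{th:lower}
There are constants $c_n\le20$, with $c_n=1+O(\ln\ln n/\ln n)$ as $n\to\infty$, such that the following holds for every plant of order $n$ and every pair $\pi$ satisfying Assumptions~\ref{as:plant} and~\ref{as:causal}, and for every $h\in\mathbb N$.
\begin{itemize}
\item[(i)] $\gamma_\pi^2\ge\bigl(1-(h-1)r_\pi\bigr)\gamma_h^2$.
\item[(ii)] If $r_\pi\le1/h$, then $\gamma_h\le\min\{\sqrt h,\,c_n\sqrt n\}\,\gamma_\pi$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume that $\gamma_\pi<\gamma_h$ and $(h-1)r_\pi<1$. Take $\gamma_\pi<\gamma<\gamma'<\gamma_h$. By Lemma~\ref{lem:basic}(ii) below, applied at level $\gamma'$, and by~\eqref{eq:mono}, some $w$ satisfies $E_h(\bar P_\gamma,w)>\gamma'^2\|w\|^2$. Lemma~\ref{lem:period} then gives $(1-(h-1)r_\pi)\gamma'^2\le\gamma^2$. Let $\gamma\downarrow\gamma_\pi$ and $\gamma'\uparrow\gamma_h$.

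(ii) The factor $\sqrt h$ follows from (i). For the other factor, let $0<\epsilon\le1/3$ and $\Theta=16/\epsilon^2$, and suppose that $\rho>0$ and an integer $N_0>n$ satisfy
\begin{equation}\label{eq:param}
(1-\epsilon)^3\rho\ge N_0,\qquad (\rho/\Theta)^{N_0/n}\ge44N_0^2/n .
\end{equation}
Lemma~\ref{lem:order} shows that $\gamma_h^2\le\kappa\gamma_\pi^2$, where
\begin{equation}\label{eq:kappa}
\kappa=1+\bigl(\sqrt{\rho+\Theta}+\epsilon^{-1/2}\bigr)^2 .
\end{equation}

For any $n$, take $\epsilon=1/3$, $N_0=50n$ and $\rho=188n$, so that $\Theta=144$. Then~\eqref{eq:param} holds, because $8\cdot188/27>50$ and $(\rho/\Theta)^{50}\ge1.3^{50}n>110000\,n$. Moreover, $\kappa\le(336+2\sqrt{996})n<400n$.

For large $n$, take instead $\epsilon=3\ln\ln n/\ln n$, $N_0=\lceil(1+\epsilon)n\rceil$ and $\rho=N_0/(1-\epsilon)^3$. If $n$ is large enough, then $\epsilon\le1/4$, $\Theta\le(\ln n)^2\le n$, $N_0\le2n$, and
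\[
(\rho/\Theta)^{N_0/n}\ge(n/\Theta)^{1+\epsilon}\ge n(\ln n)^{1-2\epsilon}\ge176n\ge44N_0^2/n .
\]
Hence~\eqref{eq:param} holds, and $\kappa=(1+O(\epsilon))n$.
\end{proof}

The second theorem shows that Theorem~\ref{th:lower}(i) is sharp at every rate when $n\ge h$, and that $c_n$ cannot be replaced by a number smaller than one.

\begin{theorem}\label{th:upper}
Let $n,h\ge2$. In each of the following cases there are a plant of order $n$ and a pair $\pi$, satisfying Assumptions~\ref{as:plant} and~\ref{as:causal}, such that $r_\pi<r$ and $\gamma_\pi^2\le\vartheta\gamma_h^2$:
\begin{itemize}
\item[(i)] $r=1/h$ and $\vartheta>1/\min\{n,h\}$;
\item[(ii)] $n\ge h$, $0<r<1/(h-1)$ and $\vartheta>1-(h-1)r$.
\end{itemize}
The pair has bounded inter-transmission times, and $r_\pi(w)<r$ holds for every bounded disturbance as well.
\end{theorem}

\begin{algorithm}[t]
\caption{Scheduler with a disturbance budget}\label{alg}
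\begin{algorithmic}[1]
\Require a unit vector $g$; $\theta,\delta\in(0,1)$; $\bar h=h-1+n$ if $n<h$, and $\bar h$ a multiple of $h-1$ if $n\ge h$
\State $s\gets0$, $\beta\gets0$
\Loop\Comment{one epoch, starting at time $s$}
\State Wait until time $t=s+h-1$ and compute $a=\sum_{j=s}^{t-1}(g^\top w_j)^2$.
\If{$a>\delta\beta$}
\State $\beta\gets\beta+\theta a$; transmit at time $t$; $s\gets t$.
\Else\Comment{the epoch is \emph{skipped}}
\State $\beta\gets\beta-(1-\theta)a$.
\State If $n<h$: transmit next at time $t+n$; $s\gets t+n$.
\State If $n\ge h$: transmit at time $t$ if and only if $\bar h$ divides $t$; $s\gets t$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}
The scheduler is Algorithm~\ref{alg}, which recovers past disturbances from~\eqref{eq:plant}. It is a dynamic triggering rule in the sense of~\cite{girard}, with internal variable $\beta$, and its inter-transmission times are at most $\bar h$.

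Let $0<\varepsilon<1$. We first find a matrix $A$ and a row vector $C$ such that
\begin{equation}\label{eq:markov}
g^\top:=CA^{h-1}\text{ is a unit vector},\qquad |CA^{k-1}|\le\varepsilon\quad(1\le k\le\bar h,\ k\ne h).
\end{equation}
If $n\ge h$, let $e_i^\top A=\varepsilon^{-1}e_{i+1}^\top$ for $i<h$, let the other rows of $A$ vanish, and let $C=\varepsilon^{h-1}e_1^\top$. Then $CA^{k-1}$ equals $\varepsilon^{h-k}e_k^\top$ for $k\le h$ and vanishes for $k>h$.

If $n<h$, let $e_i^\top A=\varepsilon e_{i+1}^\top$ for $i<n$ and $e_n^\top A=\varepsilon^{-n}e_1^\top$, so that $A^n=\varepsilon^{-1}I$, and let $C=e_1^\top A^{1-h}$. For $k\le\bar h$ we can write $k-h=j-ln$ with $0\le j<n$ and $l\ge0$, and then $CA^{k-1}=\varepsilon^{j+l}e_{j+1}^\top$. So~\eqref{eq:markov} holds in both cases.

Take $B=I$, $Q=C^\top C+\omega I$ and $R=\omega I$ with $\omega>0$. Assumption~\ref{as:plant} holds. Under periodic control, the two impulses $w_0=\pm g$ produce the same $u_0,\dots,u_{h-1}$, so their values of $Cx_h$ differ by $2$. One of them has $|z_h|\ge1$, and therefore $\gamma_h\ge1$.

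Now use the controller $u_t=-\sigma_tAx_t$. For $t\ge1$,
\[
x_t=\sum_{j=s(t-1)}^{t-1}A^{t-1-j}w_j ,
\]
a sum of at most $\bar h$ terms. Call $j$ \emph{missed} if $\sigma_{j+1}=\dots=\sigma_{j+h-1}=0$. The term $j=t-h$ occurs in the sum exactly when it is missed. Lemma~\ref{lem:budget}(i) and~\eqref{eq:markov} therefore give $\|Cx\|\le(\sqrt\theta+\varepsilon\bar h)\|w\|$. Also $\|x\|^2+\|u\|^2\le M\|w\|^2$, where $M$ depends only on $A$ and $\bar h$. With $\omega=\varepsilon/M$ we obtain
\begin{equation}\label{eq:gain}
\gamma_\pi^2\le(\sqrt\theta+\varepsilon\bar h)^2+\varepsilon .
\end{equation}
By Lemma~\ref{lem:budget}(ii), every bounded $w$ satisfies
\begin{equation}\label{eq:rate}
r_\pi(w)\le\begin{cases}\dfrac1{h-1+np},&n<h,\\[2ex] \dfrac{1-p}{h-1}+\dfrac1{\bar h},&n\ge h,\end{cases}
\qquad\text{where}\quad
p=\frac{\ln(1+\theta\delta)}{\ln(1+\theta\delta)-\ln(1-(1-\theta)\delta)} .
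\end{equation}
Note that $p\to\theta$ as $\delta\to0$.

In case (ii), choose $\theta$ with $1-(h-1)r<\theta<\min\{1,\vartheta\}$. In case (i) with $n<h$, choose $1/n<\theta<\min\{1,\vartheta\}$. Case (i) with $n\ge h$ is contained in (ii). Next take $\delta$ small and, if $n\ge h$, take $\bar h$ large, so that the bound in~\eqref{eq:rate} is below $r$. Finally take $\varepsilon$ so small that the bound in~\eqref{eq:gain} is at most $\vartheta$.
\end{proof}

Together, the theorems give, for $n,h\ge2$,
\[
\Gamma(n,h)=\sqrt h\quad\text{if }h\le n,\qquad\qquad
\sqrt n\le\Gamma(n,h)\le c_n\sqrt n\quad\text{if }h>n .
\]
In particular, $\sup_h\Gamma(n,h)/\sqrt n\to1$ as $n\to\infty$.

\section{Numerical examples}\label{sec:examples}

All the numbers below are worst-case guarantees obtained from the formulas above.

\subsection{Second order system}

Let $A=\left[\begin{smallmatrix}0&100\\0&0\end{smallmatrix}\right]$, $B=Q=I$ and $R=10^{-4}I$. The impulses $w_0=\pm e_2$ show that $\gamma_2\ge100$. Use $u_t=-\sigma_tAx_t$ and Algorithm~\ref{alg} with $h=2$, $g=e_2$, $\theta=0.64$ and $\delta=0.1$, omitting the forced transmissions at multiples of $\bar h$. With $a_t=(e_2^\top x_t)^2$ and $\beta_1=0$, the scheduler reads
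\[
\sigma_t=1\iff a_t>0.1\beta_t,\qquad \beta_{t+1}=\beta_t+(\sigma_t-0.36)a_t\qquad(t\ge1).
\]
Here $x_{t+1}=w_t+100(1-\sigma_t)(e_2^\top x_t)e_1$ and $\sum_t(1-\sigma_t)a_t\le0.64\|w\|^2$. Hence $\|x\|\le81\|w\|$, $\|u\|\le100\|w\|$ and $\gamma_\pi<81.01$. Since $p>0.628$, we also have $r_\pi<0.372$.

This pair has a smaller gain and a smaller rate than periodic control with $h=2$. By Theorem~\ref{th:lower}(i), every pair with $r_\pi\le0.372$ has gain above $79.2$, so it is within $2.3\%$ of the optimum at that rate.

\subsection{Third order system}

For a period larger than the order, take the plant from the proof of Theorem~\ref{th:upper} with $n=3$, $h=10$ and $\varepsilon=10^{-3}$. With $\theta=0.36$ and $\delta=0.1$, the inter-transmission times are $9$ or $12$, and $p>0.348$. Then~\eqref{eq:rate} gives $r_\pi<1/10.04$, and~\eqref{eq:gain} gives $\gamma_\pi<0.613$, whereas $\gamma_{10}\ge1$.

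\section{Concluding remarks}\label{sec:conclusion}

For deterministic causal policies with state measurements, the limitation found in~\cite{AH} holds up to a factor that is asymptotically $\sqrt{\min\{n,h\}}$, and no smaller factor works for all plants. The plants that approach this factor are badly scaled, and the theorems do not say how large the advantage is on a typical plant. We have not determined the exact value of $\Gamma(n,h)$ for $n<h$, and the constant $20$ has not been optimized. Randomized schedulers, output feedback and continuous time are not covered.

\section{Proofs}\label{sec:proofs}

Lemmas~\ref{lem:basic}--\ref{lem:order} serve Theorem~\ref{th:lower}, and Assumptions~\ref{as:plant} and~\ref{as:causal} are in force in them. Lemma~\ref{lem:budget} analyzes Algorithm~\ref{alg}.

A \emph{trajectory} is any solution $(x,u,w)$ of~\eqref{eq:plant}, from any initial state and not necessarily in closed loop. Given $\gamma>\gamma_1$, let
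\[
\tilde R=R+B^\top F_a(\bar P_\gamma)B,\qquad K=-\tilde R^{-1}B^\top F_a(\bar P_\gamma)A,\qquad L=(\gamma^2I-\bar P_\gamma)^{-1}\bar P_\gamma,
\]
and associate with each trajectory the sequences
\begin{gather*}
y_t=\tilde R^{1/2}(u_t-Kx_t),\qquad v_t=(\gamma^2I-\bar P_\gamma)^{1/2}\bigl(w_t-L(Ax_t+Bu_t)\bigr),\\
\eta_t=\sum_{k<t}\bigl(|z_k|^2-\gamma^2|w_k|^2\bigr)+x_t^\top\bar P_\gamma x_t .
\end{gather*}
Completing the square in $w_t$ and then in $u_t$, as in~\cite[Lemma~1]{AH}, gives
\begin{equation}\label{eq:squares}
\eta_{t+1}-\eta_t=|y_t|^2-|v_t|^2 .
\end{equation}
The sequences $y$ and $v$ depend linearly on the trajectory.

Part (i) of the first lemma uses the continuation argument of~\cite[Lemma~3]{AH}. Part (ii) is one direction of the characterization of $\gamma_h$ in~\cite{balaghi,schedules}.

\begin{lemma}\label{lem:basic}
Let $\gamma>\gamma_1$.
\begin{itemize}
\item[(i)] If $\gamma_\pi<\gamma$, then every closed-loop trajectory from $x_0=0$ satisfies
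$\eta_t+|y_t|^2\le-(\gamma^2-\gamma_\pi^2)\sum_{k<t}|w_k|^2$ for all $t$.
\item[(ii)] If $\gamma<\gamma_h$, then $E_h(\bar P_\gamma,w)>\gamma^2\|w\|^2$ for some $w$ supported in $\{0,\dots,h-1\}$.
\item[(iii)] If $\gamma'>\gamma$, then $(1-\gamma^2/\gamma'^2)\bar P_{\gamma'}\le\PLQ$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both sides are determined by $w_0,\dots,w_{t-1}$. Continue this disturbance by choosing $w_t$ so that $v_t=0$, then playing the maximizer's strategy of the $q$-stage game, and then setting $w=0$. By~\eqref{eq:squares},
\[
\eta_t+|y_t|^2-x_{t+1}^\top(\bar P_\gamma-P_q)x_{t+1}\le\|z\|^2-\gamma^2\|w\|^2\le-(\gamma^2-\gamma_\pi^2)\sum_{k<t}|w_k|^2 .
\]
Let $q\to\infty$.

(ii) Suppose that no such $w$ exists. At each time $jh$, let the periodic controller compute the trajectory from $x_{jh}$ with $y=0$ and $v=0$, and apply its input for $h$ steps. During these steps, the true trajectory differs from the computed one by a trajectory with zero initial state, zero input and some disturbance $\tilde w$. This difference has the same $y$ and $v$ as the true trajectory, so~\eqref{eq:squares} gives
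\[
\eta_{(j+1)h}-\eta_{jh}=E_h(\bar P_\gamma,\tilde w)-\gamma^2\sum_{k<h}|\tilde w_k|^2\le0 .
\]
Hence $\eta_{jh}\le0$ for all $j$, and $\|z\|\le\gamma\|w\|$. This contradicts $\gamma<\gamma_h$.

(iii) Let $(x^\circ,u^\circ,0)$ be the optimal linear quadratic trajectory from $\xi$, with cost $a^2=\xi^\top\PLQ\xi$, $a\ge0$. In the game at level $\gamma'$, let the minimizer play $u_t=u_t^\circ+K(x_t-x_t^\circ)$, with $K$ taken at level $\gamma$. The difference of the two trajectories starts at zero and has $y=0$. By~\eqref{eq:squares}, on each finite horizon the norm of its output is at most $\gamma$ times that of $w$. The payoff on any horizon is therefore at most
\[
\max_{b\ge0}\bigl\{(a+\gamma b)^2-\gamma'^2b^2\bigr\}=\frac{a^2}{1-\gamma^2/\gamma'^2}.
\]
Let the horizon tend to infinity.
\end{proof}

The next lemma reduces a bound on the rate to a finite-horizon problem without a scheduler. The disturbance is built by staking a fixed fraction of a running capital, a device borrowed from the game-theoretic proof of the law of large numbers~\cite[Ch.~3]{shafer}.

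\begin{lemma}\label{lem:rate}
Let $\gamma>\gamma_\pi$, $T\in\mathbb N$ and $c>0$. Suppose that for every input sequence $u_0=0,u_1,\dots,u_T$ there are $w_0,\dots,w_T$ such that the trajectory from $x_0=0$ satisfies
\begin{equation}\label{eq:cert}
\eta_\tau\ge\tau-c\quad(1\le\tau\le T),\qquad \eta_{T+1}\ge T .
\end{equation}
Then $r_\pi\ge1/c$.
\end{lemma}

\begin{proof}
In closed loop, write $\zeta_t=\eta_t+|y_t|^2$. Suppose that $w_0,\dots,w_{t-1}$ have been chosen, and let $\lambda>0$. We claim that the disturbance can be continued so that
\begin{equation}\label{eq:step}
\zeta_{t+\tau}\ge\zeta_t+\lambda(\tau-c\,\sigma_{t+\tau}),
\end{equation}
where $t+\tau$ is the earlier of $t+T$ and the first transmission time after $t$.

Let $\bar u_k=\mu_{u,t+k}(x_0,\dots,x_{s(t)})$, $0\le k\le T$, be the inputs that the controller applies as long as it receives nothing new. Let $(x^\circ,u^\circ,w^\circ)$ be the trajectory with $x^\circ_0=x_t$, $u^\circ_0=u_t$, $v^\circ_k=0$ for $k\ge0$ and $y^\circ_k=0$ for $k\ge1$. The input $\tilde u=(\bar u-u^\circ)/\sqrt\lambda$ has $\tilde u_0=0$, so the hypothesis provides a trajectory $(\tilde x,\tilde u,\tilde w)$ from zero that satisfies~\eqref{eq:cert}. It has $\tilde y_0=0$.

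Apply $w_{t+k}=w^\circ_k+\sqrt\lambda\,\tilde w_k$ for $0\le k<\tau$. By linearity, $v_{t+k}=\sqrt\lambda\,\tilde v_k$ for $0\le k<\tau$ and $y_{t+k}=\sqrt\lambda\,\tilde y_k$ for $1\le k<\tau$. Thus~\eqref{eq:squares} gives $\eta_{t+\tau}=\zeta_t+\lambda\tilde\eta_\tau$, which proves~\eqref{eq:step} if $\sigma_{t+\tau}=1$. If $\sigma_{t+\tau}=0$, then $\tau=T$ and also $y_{t+T}=\sqrt\lambda\,\tilde y_T$, so
\[
\zeta_{t+T}-\zeta_t=\lambda(\tilde\eta_T+|\tilde y_T|^2)\ge\lambda\tilde\eta_{T+1}\ge\lambda T .
\]
This proves the claim.

Let $M=\max\{T,c\}$ and $0<\delta\le1/(2M)$. Starting from $t_0=0$ and $\psi_0=1$, apply the claim at time $t_i$ with $\lambda=\delta\psi_i$, call the resulting time $t_{i+1}$, and set
\[
\Delta_i=t_{i+1}-t_i-c\,\sigma_{t_{i+1}},\qquad \psi_{i+1}=\psi_i(1+\delta\Delta_i).
\]
Since $|\Delta_i|\le M$, all $\psi_i$ are positive. Since $\zeta_0\ge0$, summing~\eqref{eq:step} gives $\zeta_{t_i}\ge\psi_i-1>-1$. Lemma~\ref{lem:basic}(i) now shows both that $w\in\ell_2$ and that $\psi_i\le1$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, and $j\le t_j$, we get
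\[
0\ge\frac{\ln\psi_j}{\delta}\ge\sum_{i<j}\Delta_i-\delta M^2j\ge(1-\delta M^2)t_j-c\sum_{t=1}^{t_j}\sigma_t .
\]
Hence $r_\pi\ge r_\pi(w)\ge(1-\delta M^2)/c$. Let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:period}
If $\gamma>\gamma_\pi$, then $\bigl(1-(k-1)r_\pi\bigr)E_k(\bar P_\gamma,w)\le\gamma^2\|w\|^2$ for all $k\in\mathbb N$ and $w\in\ell_2$.
\end{lemma}

\begin{proof}
Normalize $\gamma\|w\|=1$ and put $E=E_k(\bar P_\gamma,w)$. We may assume $E>1$. Then $k\ge2$, because $\bar P_\gamma<\gamma^2I$. Let $b=(k-1)/(E-1)$.

For any input, both disturbances $\pm\sqrt b\,w$ give $\eta_\tau\ge-b$ for all $\tau$. The quantity $\sum_{t<k}|z_t|^2+x_k^\top\bar P_\gamma x_k$ is a nonnegative quadratic form in the input and the disturbance, so its average over the two signs is at least $bE$. One sign therefore gives $\eta_k\ge b(E-1)=k-1$. Thus~\eqref{eq:cert} holds with $T=k-1$ and $c=k-1+b=(k-1)E/(E-1)$. Lemma~\ref{lem:rate} gives $(k-1)r_\pi\ge1-1/E$, as required.
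\end{proof}

The plant order enters only through the next lemma. Like the Tur\'an and Nikolskii inequalities for exponential sums (see~\cite{erdelyi}), it compares the sizes of a free response on different sets of times, with constants that do not depend on the modes.

\begin{lemma}\label{lem:growth}
Let $N>n$ and $f_i=HD^{N-1+i}\xi$ for $|i|<N$, where $D\in\mathbb R^{n\times n}$, $\xi\in\mathbb R^n$, and $H$ is any matrix with $n$ columns. If $\sum_{i<0}|f_i|^2\le\Theta$ and $|f_0|^2\ge\rho$, with $\Theta,\rho>0$, then
\[
S:=\sum_{i\ge0}|f_i|^2\ge\frac{n\Theta}{\mathrm eN}\Bigl(\frac\rho\Theta\Bigr)^{N/n}.
\]
\end{lemma}

\begin{proof}
By projecting onto the direction of $f_0$, we may assume that the $f_i$ are scalars. The $N\times N$ Toeplitz matrix $X=(f_{i-j})_{0\le i,j<N}$ has rank at most $n$, since $f_{i-j}=(HD^i)(D^{N-1-j}\xi)$. Write $X=X_++X_-$, with $X_+$ lower triangular and $X_-$ strictly upper triangular. Then $\det X_+=f_0^N$, and the squared Frobenius norms of $X_+$ and $X_-$ are at most $NS$ and $N\Theta$, respectively.

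Choose an orthonormal basis $b_1,\dots,b_N$ with $Xb_j=0$ for $j>n$. For these $j$ we have $X_+b_j=-X_-b_j$. Hadamard's inequality and the inequality of arithmetic and geometric means give
\[
\rho^N\le(\det X_+)^2\le\prod_{j\le n}|X_+b_j|^2\prod_{j>n}|X_-b_j|^2
\le\Bigl(\frac{NS}n\Bigr)^n\Bigl(\frac{N\Theta}{N-n}\Bigr)^{N-n}
\le\Bigl(\frac{\mathrm eNS}n\Bigr)^n\Theta^{N-n}.
\]
Take $n$th roots.
\end{proof}

\begin{lemma}\label{lem:order}
Let $0<\epsilon\le1/3$ and $\Theta=16/\epsilon^2$, let $\rho$ and the integer $N_0>n$ satisfy~\eqref{eq:param}, and define $\kappa$ by~\eqref{eq:kappa}. If $r_\pi\le1/h$, then $\gamma_h^2\le\kappa\gamma_\pi^2$.
\end{lemma}

\begin{proof}
Suppose not, and choose $\gamma>\gamma_\pi$ with $\gamma':=\sqrt\kappa\,\gamma<\gamma_h$. We shall verify the hypothesis of Lemma~\ref{lem:rate} with some $c<h$, which contradicts $r_\pi\le1/h$.

\emph{Step 1: an early disturbance with a large response.}
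Lemma~\ref{lem:basic}(ii) at level $\gamma'$ and Lemma~\ref{lem:basic}(iii) provide $w^*$ with
\[
E_h(\PLQ,w^*)\ge(1-1/\kappa)E_h(\bar P_{\gamma'},w^*)>(\kappa-1)\gamma^2\|w^*\|^2 .
\]
Scale it so that $E_h(\PLQ,w^*)=\kappa-1$. Then $\nu:=\gamma^2\|w^*\|^2<1$. On the other hand, Lemma~\ref{lem:period} and~\eqref{eq:mono} give, for every $w$,
\begin{equation}\label{eq:short}
E_k(\PLQ,w)\le\frac h{h-k+1}\,\gamma^2\|w\|^2\qquad(1\le k\le h).
\end{equation}

Let $m=\lfloor\epsilon h\rfloor$. Let $\hat w$ agree with $w^*$ before time $m$ and vanish from time $m$ on, and put $G(\tau)=E_\tau(\PLQ,\hat w)$. The difference $w^*-\hat w$ vanishes before time $m$. By time invariance and~\eqref{eq:short} with $k=h-m$, it satisfies $E_h(\PLQ,w^*-\hat w)\le h/(m+1)\le1/\epsilon$. Since $E_h(\PLQ,\cdot)^{1/2}$ is a seminorm, \eqref{eq:kappa} gives
\begin{equation}\label{eq:Gh}
G(h)\ge\rho+\Theta .
\end{equation}

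Let $d$ be the least positive integer with $G(h-d)\le\Theta$. It exists because $G(0)=0$. By its minimality, \eqref{eq:Gh} and~\eqref{eq:short},
\begin{equation}\label{eq:d}
\Theta<G(h-d+1)\le h/d .
\end{equation}
In particular $d<h/144$, so that $h-d\ge m$.

\emph{Step 2: the response keeps growing after time $h$.}
On any trajectory, whenever $w_t=0$,
\begin{equation}\label{eq:LQ}
|z_t|^2+x_{t+1}^\top\PLQ x_{t+1}-x_t^\top\PLQ x_t=\bigl|(R+B^\top\PLQ B)^{1/2}u_t+Zx_t\bigr|^2,
\end{equation}
where $Z=(R+B^\top\PLQ B)^{-1/2}B^\top\PLQ A$. Let $\hat x$ be the response to $\hat w$ with $u=0$. For $t\ge m$ we then have $\hat x_{t+1}=A\hat x_t$ and $G(t+1)-G(t)=|Z\hat x_t|^2$.

Put $N_j=2^jN_0$. For each $j\ge0$ with $N_jd\le h-m$, call $\tau_j=h-d+N_jd$ a \emph{checkpoint}. There are finitely many checkpoints, possibly none. For such a $j$ and $|i|<N_j$, let $f_i$ be the column formed by the vectors $Z\hat x_{h-d+id+k}$, $0\le k<d$. The earliest time involved is $h-N_jd\ge m$. So $f$ has the form required in Lemma~\ref{lem:growth}, with $N=N_j$, $D=A^d$ and $\xi=\hat x_{h-N_jd}$. Moreover,
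\[
\sum_{i<0}|f_i|^2\le G(h-d)\le\Theta,\qquad |f_0|^2=G(h)-G(h-d)\ge\rho,\qquad \sum_{i\ge0}|f_i|^2\le G(\tau_j).
\]
Let $\Lambda=(\rho/\Theta)^{N_0/n}$. By~\eqref{eq:param}, $\Lambda\ge44N_0^2/n>16$, so $\Lambda^{2^j}\ge16^j\Lambda$. As $44>16\mathrm e$, Lemma~\ref{lem:growth} yields
\begin{equation}\label{eq:check}
\frac{G(\tau_j)}{N_j}\ge\frac{n\Theta\Lambda^{2^j}}{\mathrm e\,4^jN_0^2}\ge16\cdot4^j\,\Theta .
\end{equation}

Let $T+1$ be the last checkpoint, or $T+1=h$ if there is none, and let $c=h-d+\nu d<h$. Neither number depends on an input.

\emph{Step 3: an amplitude that the input does not cancel.}
Fix $u_0=0,u_1,\dots,u_T$. For the trajectory from zero with this input and the disturbance $\alpha\sqrt d\,\hat w$, $\alpha\in\mathbb R$, define
\[
q_\tau(\alpha)=\frac1d\Bigl(\sum_{t<\tau}|z_t|^2+x_\tau^\top\PLQ x_\tau\Bigr),\qquad\tau\le T+1 .
\]
By~\eqref{eq:LQ}, $q_\tau(\alpha)$ is nondecreasing in $\tau$ for $\tau\ge m$. As a function of $\alpha$, it is a nonnegative quadratic polynomial in which $\alpha^2$ has coefficient $G(\tau)$. Hence $q_\tau(\alpha)\ge G(\tau)(\alpha-a_\tau)^2$ for some real $a_\tau$.

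Let $\mathcal A$ be one of the intervals $[1-\epsilon,1]$ and $[-1,-1+\epsilon]$ on which $\alpha a_h\le0$. By~\eqref{eq:Gh} and~\eqref{eq:param}, every $\alpha\in\mathcal A$ satisfies
\begin{equation}\label{eq:qh}
q_h(\alpha)\ge(1-\epsilon)^2(\rho+\Theta)\ge\frac{N_0}{1-\epsilon}+1 .
\end{equation}
By~\eqref{eq:d}, the set where $q_{h-d+1}(\alpha)<1$ has length at most $2/\sqrt\Theta=\epsilon/2$. By~\eqref{eq:check}, the set where $q_{\tau_j}(\alpha)<4N_j$ has length at most $2^{-j}/\sqrt\Theta=2^{-j}\epsilon/4$. These finitely many lengths add up to less than $\epsilon$, the length of $\mathcal A$. So we can fix $\alpha\in\mathcal A$ with
\begin{equation}\label{eq:qj}
q_{h-d+1}(\alpha)\ge1,\qquad q_{\tau_j}(\alpha)\ge4N_j\quad\text{at every checkpoint}.
\end{equation}

\emph{Step 4: verification of~\eqref{eq:cert}.}
Since $|\alpha|\le1$ and $\bar P_\gamma\ge\PLQ$, we have $\eta_\tau\ge d\,q_\tau(\alpha)-\nu d$. The first condition in~\eqref{eq:cert} therefore follows from
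\[
d\,q_\tau(\alpha)\ge\tau-(h-d)\qquad(1\le\tau\le T).
\]
This is trivial for $\tau\le h-d$. For the other values we use monotonicity in $\tau$, together with~\eqref{eq:qh} and~\eqref{eq:qj}:
\begin{itemize}
\item if $h-d<\tau\le h$, the right side is at most $d$, and $q_\tau(\alpha)\ge1$;
\item if $h<\tau\le\tau_0$, it is at most $N_0d$, and $q_\tau(\alpha)\ge N_0$;
\item if $\tau_j<\tau\le\tau_{j+1}$, it is at most $2N_jd$, and $q_\tau(\alpha)\ge4N_j$.
\end{itemize}

It remains to show that $\eta_{T+1}\ge T$. If there is no checkpoint, then $N_0d>h-m\ge(1-\epsilon)h$, and~\eqref{eq:qh} gives $\eta_h\ge N_0d/(1-\epsilon)>h=T+1$. If $\tau_J$ is the last checkpoint, then $2N_Jd>h-m\ge2h/3$, and~\eqref{eq:qj} gives
\[
\eta_{\tau_J}\ge4N_Jd-d>h+N_Jd-d=T+1 .
\]
Lemma~\ref{lem:rate} now gives $r_\pi\ge1/c>1/h$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:budget}
Under Algorithm~\ref{alg}:
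\begin{itemize}
\item[(i)] every $w\in\ell_2$ satisfies $\sum_{j\text{ missed}}(g^\top w_j)^2\le\theta\|w\|^2$;
\item[(ii)] every bounded $w$ satisfies~\eqref{eq:rate}.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The epochs $[s,s')$, where $s'$ is the next value of $s$, partition time. If an epoch ends with a transmission at $s'$, then none of its indices $j\ge s'-(h-1)$ is missed. So missed indices occur only in skipped epochs. They also lie among the first $h-1$ indices of their epoch: for $n\ge h$ there are no others, and for $n<h$ they satisfy $j<s+n\le s+h-1$. The sum in (i) is thus at most the sum of $a$ over the skipped epochs.

After any number of epochs, $\beta=\theta\sum_{\text{all}}a-\sum_{\text{skipped}}a$. A skip requires $a\le\delta\beta$, so $\beta$ never becomes negative. Therefore $\sum_{\text{skipped}}a\le\theta\|w\|^2$.

(ii) Let $k_0$ be the number of skipped epochs among the first $k$. We claim that $\liminf_k k_0/k\ge p$. This is clear if every epoch is skipped. Otherwise, the first epoch that is not skipped leaves a budget $\beta_*>0$. From then on, a skipped epoch multiplies $\beta$ by at least $1-(1-\theta)\delta$, and any other epoch multiplies it by at least $1+\theta\delta$. For large $k$, the budget after $k$ epochs therefore satisfies
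\[
\ln\beta\ge\ln\beta_*+(k-k_0-1)\ln(1+\theta\delta)+k_0\ln\bigl(1-(1-\theta)\delta\bigr).
\]
Since $w$ is bounded, $\beta=O(k)$. Dividing by $k$ proves the claim.

If $n<h$, the first $k$ epochs last $k(h-1)+nk_0$ steps and produce $k$ transmissions. If $n\ge h$, they last $k(h-1)$ steps and produce at most $k-k_0+k(h-1)/\bar h$ transmissions. The epochs have bounded length, so~\eqref{eq:rate} follows.
\end{proof}

\end{document}
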